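# Model Checking Extended Computation Tree Logic with Vector Addition Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended CTL guards the until and release operators of CTL with automata. Model checking finite systems is known to be polynomial when release is guarded by deterministic pushdown automata, and undecidable when these may be nondeterministic. We determine its complexity when the guards are nondeterministic vector addition systems with states (VASS), without silent transitions and accepting by final state.

Over finite systems the problem is EXPSPACE-complete for one counter, TOWER-complete for two, and $\mathbf F_{d+1}$-complete for every fixed number $d\ge2$ of counters. It is ACKERMANN-complete when $d$ is part of the input. The lower bounds hold on a fixed system with one state. For a fixed formula the problem remains polynomial with one counter, but can be EXPSPACE-hard with two.

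## 1 Introduction

Axelsson, Hague, Kreutzer, Lange and Latte [1] extend CTL by attaching an automaton to each temporal operator. This automaton, which we call a *guard*, reads the actions along a path and selects the positions at which the operator applies. Their first motivation is the specification of unbounded buffers.

Their results show that the cost of model checking is governed by nondeterminism in the guards of the release operator. Over finite systems the problem is in P if these guards are deterministic pushdown automata. It is PSPACE-complete for nondeterministic finite automata, EXPTIME-complete for nondeterministic visibly pushdown automata, and undecidable for nondeterministic pushdown automata [1, Thms. 6.1 and 6.4]. Each of the upper bounds works with a deterministic version of the guard.

We ask how far decidability extends without determinisation, and at what price. VASS are a natural test case. They can monitor several buffers at once, which a pushdown automaton cannot do. However, the subset construction for a VASS has to store arbitrarily large sets of vectors. Moreover, release quantifies over all runs of its guard, and universality is ACKERMANN-complete already for VASS with one counter [9]. One might therefore expect that no primitive recursive algorithm exists.

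We show that one does exist in every fixed dimension, and that each counter after the second costs exactly one level of the fast-growing hierarchy. Our main result is the lower bound: for every $d\ge 2$, model checking finite systems with $d$-dimensional guards is $\mathbf F_{d+1}$-hard. It holds for the following special case, which can be stated without any logic.

> Given a $d$-dimensional VASS $\mathcal A$ over $\{0,1\}$, does some infinite word have no prefix in $L(\mathcal A)$?

The construction has to produce very long computations while ensuring that no faulty computation goes on forever. Its central step implements recursion with a single additional counter.

Sect. 2 defines the logic and Sect. 3 reviews related work. Sect. 4 shows that a sufficiently long finite witness for a release formula yields an infinite one. Sect. 5 derives the upper bounds from this and proves the matching lower bounds. Sect. 6 lists open questions.

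## 2 Extended CTL over Vector Addition Systems

A *$d$-VASS* is a tuple $\mathcal A=(Q,\Sigma,\Delta,Q_0,Q_f)$ with finite sets $Q$ of states and $\Sigma$ of actions, initial and final states $Q_0,Q_f\subseteq Q$, and a finite set $\Delta\subseteq Q\times\Sigma\times\mathbb Z^d\times Q$ of transitions. Numbers are written in binary.

A *configuration* is a pair $(q,u)\in Q\times\mathbb N^d$. A transition $(q,a,\delta,q')$, whose *effect* is $\delta$, allows the step $(q,u)\xrightarrow{a}(q',u+\delta)$ whenever $u+\delta\in\mathbb N^d$. The language $L(\mathcal A)$ consists of the words that lead from $Q_0\times\{0\}$ to $Q_f\times\mathbb N^d$. Thus a 0-VASS is an NFA.

We write $(q,u)\le(q',u')$ if $q=q'$ and $u\le u'$ in every coordinate. The *norm* $\|(q,u)\|$ is the largest coordinate of $u$. The unit vectors are $e_1,\dots,e_d$.

The formulas of CTL[$d$-VASS] are given by

$$\varphi::=x\mid\varphi\vee\varphi\mid\neg\varphi\mid \mathtt E(\varphi\,\mathtt U^{\mathcal A}\varphi)\mid\mathtt E(\varphi\,\mathtt R^{\mathcal A}\varphi),$$

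where $x$ is a proposition and $\mathcal A$ is a $d$-VASS. We write CTL[VASS] when all dimensions are allowed.

Formulas are evaluated in a labelled transition system (LTS), whose edges carry actions and whose states carry propositions. A *walk* is a finite or infinite sequence $s_0\xrightarrow{a_1}s_1\xrightarrow{a_2}\cdots$ of edges. A *path* is a walk that is infinite or ends in a state without successors. The semantics is that of [1].

- $s_0\models\mathtt E(\varphi\,\mathtt U^{\mathcal A}\psi)$ iff some path from $s_0$ has a position $n$ such that $a_1\dots a_n\in L(\mathcal A)$, $s_n\models\psi$, and $s_i\models\varphi$ for all $i<n$.
- $s_0\models\mathtt E(\varphi\,\mathtt R^{\mathcal A}\psi)$ iff on some path from $s_0$, every position $n$ with $a_1\dots a_n\in L(\mathcal A)$ has $s_n\models\psi$, or $s_i\models\varphi$ for some $i<n$.

We abbreviate $\mathtt{EG}^{\mathcal A}\psi:=\mathtt E(\mathtt{ff}\,\mathtt R^{\mathcal A}\psi)$ and $\mathtt{AF}^{\mathcal A}\psi:=\neg\mathtt{EG}^{\mathcal A}\neg\psi$.

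**Complexity classes.** We follow Schmitz [17]. Superscripts on functions denote iteration. Let

$$F_0(n)=n+1,\qquad F_{k+1}(n)=F_k^{\,n+1}(n),\qquad F_\omega(n)=F_{n+1}(n).$$

Let $\mathscr F_{<\alpha}$ be the class of functions computable in time $F_k^c(n)$ for some constants $k<\alpha$ and $c$. For $3\le\alpha\le\omega$, the class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(r(n))$ for some $r\in\mathscr F_{<\alpha}$. Hardness for $\mathbf F_\alpha$ refers to reductions in $\mathscr F_{<\alpha}$, and hardness for EXPSPACE to polynomial-time reductions. By definition, TOWER $=\mathbf F_3$ and ACKERMANN $=\mathbf F_\omega$.

We use two facts for these $\alpha$ [17, Lem. 4.6 and Thm. 5.1]. Any elementary function of $F_\alpha(r(n))$ is bounded by $F_\alpha(r'(n))$ for some $r'\in\mathscr F_{<\alpha}$. The value $F_\alpha(r(n))$ can be computed within such a bound.

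*Example.* Consider two buffers with produce actions $p_1,p_2$ and consume actions $c_1,c_2$. Call a word *self-sufficient* if none of its prefixes contains more $c_i$ than $p_i$, for $i=1,2$. Let $L$ consist of the words that end in $\mathit{start}\;u\;\mathit{done}$ for some self-sufficient $u$. This language is not context-free. It is accepted by a 2-VASS $\mathcal A$ with three states, which guesses the relevant occurrence of $\mathit{start}$ and then counts. The formula $\mathtt{AF}^{\mathcal A}\mathtt{tt}$ says that every execution completes some job without drawing on the stock that was present when the job started.

## 3 Related Formalisms

Gutsfeld, Müller-Olm and Dielitz [7] carry the framework of [1] over to LTL, CTL$^+$ and CTL$^*$, again with finite and pushdown automata. Kuijer et al. [12] use VASS in a different role, as conditions on the history of a run that enable its transitions.

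**Universality problems.** Universality of VASS languages is decidable [11], and ACKERMANN-complete in dimension one [9]. Figueira [4] shows that co-finiteness is decidable too. By König's lemma, every infinite word has a prefix in $L$ iff $L\Sigma^*$ is co-finite. The decidability of the prefix problem from the introduction is therefore not new. Our contribution is its complexity. We know of no earlier primitive recursive upper bound for it in fixed dimension, nor of a non-elementary lower bound.

**Faulty machines.** The closest results concern the termination of machines whose storage may grow spontaneously. For counters this problem is EXPSPACE-complete; see Hampson [8] and the related results of Lazić [13]. Such counters are easily represented by the one-dimensional programs of Sect. 5.2, so our lower bound for $d=1$ is essentially known. For channel machines with insertion errors, Bouyer et al. [2] show that termination is non-elementary but primitive recursive. Lazić, Ouaknine and Worrell [14] prove a fair version ACKERMANN-complete. These works already show that infinite runs can be much easier to detect than runs to a given target.

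**Techniques.** Schmitz [18] obtains complete problems for the finite levels of the hierarchy from lossy counter machines with a fixed number of counters, by bounding the length of controlled antichains. Our Lemma 4.5 is a simple bound of this kind, proved by the slicing argument of [5]. The separation of small from large values in Sect. 4 follows an idea of Rackoff [16]. Complementary counters and repeated squaring, which we use in Sect. 5.2, go back to Lipton [15]. The new ingredients are Lemma 4.4, which extracts an antichain from a long walk, and the recursion in Lemma 5.5.

## 4 Long Walks and Infinite Walks

Fix a finite LTS with state set $\mathcal S$, a $d$-VASS $\mathcal A$ with $d\ge1$, and a proposition $y$. A walk $s_0\xrightarrow{a_1}s_1\cdots$ is *safe* if $s_n\models y$ at every position $n$ with $a_1\dots a_n\in L(\mathcal A)$.

Let $p$ be the maximum of $|\mathcal S|$, $|Q|$, $2d+5$ and the absolute values of the numbers in $\Delta$. Put

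$$N_k=p^{(2d+5)^k}.$$

**Theorem 4.1.** *Let $K=|Q|+1$ if $d=1$, and $K=F_{d+1}(5p)$ if $d\ge2$. If a safe walk of length $N_K$ starts in a state $s_0$, then so does an infinite safe walk.*

The proof takes four lemmas. Fix a safe walk $s_0\xrightarrow{a_1}\cdots\xrightarrow{a_N}s_N$. For $0\le t\le N$, let $U_t$ be the set of configurations from which $\mathcal A$ can reach a final state by reading $a_{t+1}\dots a_{t'}$, for some $t'\in[t,N]$ with $s_{t'}\not\models y$.

The set $U_t$ is upward closed. By safety, it contains no configuration that $\mathcal A$ reaches on $a_1\dots a_t$. Let $B_t$ be the set of minimal elements of $U_t$, and let $B_t^\theta$ consist of those of norm at most $\theta$.

**Lemma 4.2.**
1. *If $c\xrightarrow{a_{t+1}}c'$ and $c'\ge m'\in U_{t+1}$, then there is $m\in B_t$ with $m\le c$ and $\|m\|\le\|m'\|+p$.*
2. *If $m\in B_t$ and $\|m\|>0$, then $t<N$ and $B_{t+1}$ has an element whose norm differs from $\|m\|$ by at most $p$.*

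*Proof.* 1. Let $(q,a_{t+1},\delta,q')$ be the transition used, and let $m'=(q',u')$. Consider $(q,\max(u'-\delta,0))$, with the maximum taken in each coordinate. This configuration is below $c$ and has norm at most $\|m'\|+p$. The same transition leads from it to a configuration above $m'$, so it lies in $U_t$. Take a minimal element of $U_t$ below it.

2. A run witnessing $m\in U_t$ cannot be empty, because then the configuration with the same state and vector $0$ would be in $U_t$. Hence $t<N$ and $m\xrightarrow{a_{t+1}}c'$ for some $c'\in U_{t+1}$. Choose $m'\in B_{t+1}$ below $c'$. Then $\|m'\|\le\|m\|+p$. Part 1 and the minimality of $m$ give $\|m\|\le\|m'\|+p$. □

The next lemma shows that large minimal elements can be ignored as long as a gap separates them from the small ones.

**Lemma 4.3.** *Let $t<t'$ satisfy $s_t=s_{t'}$ and $B_t^\theta=B_{t'}^\theta$. Suppose that no $B_r$ with $t\le r<t'$ has an element with norm in $(\theta,\theta+p]$. Then repeating the segment from $t$ to $t'$ forever gives an infinite safe walk from $s_0$.*

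*Proof.* Let $V_r$ be the upward closure of $B_r^\theta$. We claim that whenever the new walk is at a copy of a position $r\in[t,t']$, no configuration reachable on the word read so far lies in $V_r$.

This holds at the first visit to $t$, since $V_t\subseteq U_t$. Suppose that $t\le r<t'$ and $c\xrightarrow{a_{r+1}}c'\in V_{r+1}$. Lemma 4.2(1) gives an element of $B_r$ below $c$ of norm at most $\theta+p$. By assumption its norm is at most $\theta$, so $c\in V_r$. Thus the claim passes from $r$ to $r+1$. It passes from $t'$ back to $t$ because $V_{t'}=V_t$.

If $s_r\not\models y$, then $(q,0)\in B_r$ for all $q\in Q_f$. In that case $V_r$ contains all configurations with a final state, so by the claim the word read so far is not accepted. □

Call a position $r$ *$k$-rich* if $B_r$ contains distinct elements $m_1,\dots,m_k$ with $\|m_i\|<N_i$ for all $i$.

**Lemma 4.4.** *Suppose that no infinite safe walk starts in $s_0$. Then every interval $[t,t+N_k]\subseteq[0,N]$ contains a $k$-rich position.*

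*Proof.* We use induction on $k$. Every position is 0-rich. For the step, put

$$n=N_k,\qquad\theta=(p+1)n,\qquad C=n^{2d+3},\qquad H=(C+1)(n+1).$$

Since $n\ge p\ge7$, both $H+n$ and $\theta+p+pn$ are smaller than $n^{2d+5}=N_{k+1}$. Since $\prod_{i=1}^kN_i\le n^2$, the number of tuples $(s,m_1,\dots,m_k)$ with $s\in\mathcal S$ and $\|m_i\|<N_i$ is at most

$$p\prod_{i=1}^k pN_i^d\le C.$$

Let $[t,t+N_{k+1}]\subseteq[0,N]$. We distinguish two cases.

*Some $B_r$ with $r\in[t,t+H)$ has an element with norm in $(\theta,\theta+p]$.* By induction there is a $k$-rich position $r'\in[r,r+n]$. Starting from the given element, apply Lemma 4.2(2) $r'-r$ times. This is possible because the norm stays above $\theta-pn=n$. We obtain $m\in B_{r'}$ with

$$n<\|m\|\le\theta+p+pn<N_{k+1}.$$

It differs from the $k$ elements witnessing that $r'$ is $k$-rich, whose norms are below $n$. So $r'$ is $(k+1)$-rich.

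*There is no such $r$.* Cut $[t,t+H)$ into $C+1$ blocks of $n+1$ positions, and choose a $k$-rich position in each. Suppose that none of them is $(k+1)$-rich. As $n\le\theta<N_{k+1}$, at each chosen position $r$ the set $B_r^\theta$ consists of exactly the $k$ witnesses. Two of the chosen positions then agree on both $s_r$ and $B_r^\theta$. Lemma 4.3 gives an infinite safe walk, a contradiction. □

It remains to bound antichains. Let $g(i)=i^{i^i}$ and $[\lambda]=\{1,\dots,\lambda\}$. We order $[\lambda]\times\mathbb N^k$ like configurations and call the first component the *label*.

**Lemma 4.5.** *Let $k\ge1$ and $\lambda\ge\max(k,2)$. If $m_\lambda,m_{\lambda+1},\dots,m_{\mu-1}$ are pairwise incomparable elements of $[\lambda]\times\mathbb N^k$ with $\|m_i\|<g(i)$, then $\mu\le F_{k+1}(5\lambda)$.*

*Proof.* For $k=1$ the labels are distinct, so $\mu\le2\lambda$.

Now consider a non-empty sequence in dimension $k+1$. Let $\lambda=\mu_1<\dots<\mu_r$ be the indices at which a label occurs for the first time. Then $r\le\lambda$. Put $\mu_{r+1}=\mu$ and fix $j\le r$.

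An element with index in $[\mu_j,\mu_{j+1})$ has the same label as some $m_{\mu_l}$ with $l\le j$, and is equal to it or incomparable with it. One of its coordinates is therefore smaller than $g(\mu_j)$. Delete such a coordinate, and add its position and value to the label.

The resulting elements are pairwise incomparable, have dimension $k$, and use at most $z=\mu_j^2\,g(\mu_j)$ labels. Numbering them from $z$ instead of $\mu_j$ preserves the bounds on the norms. By induction,

$$\mu_{j+1}\le z+\mu_{j+1}-\mu_j\le F_{k+1}(5z).$$

We have $z\le 2^{2^{2^{\mu_j}}}\le F_2^3(\mu_j)$ and $5z\le F_2(z)$. Hence $\mu_{j+1}\le F_{k+1}^5(\mu_j)$, and so $\mu\le F_{k+1}^{5\lambda}(\lambda)\le F_{k+2}(5\lambda)$. □

*Proof (of Thm. 4.1).* Take $N=N_K$ and suppose that there is no infinite safe walk from $s_0$. Lemma 4.4 gives pairwise incomparable configurations $m_1,\dots,m_K$ with $\|m_i\|<N_i$. For $d=1$ this is impossible, since $K>|Q|$. For $d\ge2$, note that $N_i\le p^{p^i}\le g(p+i-1)$. Lemma 4.5 with $\lambda=p$ gives $p+K\le F_{d+1}(5p)=K$, a contradiction. □

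## 5 Model Checking

The table gives the complexity of model checking CTL[$d$-VASS] over finite systems. The first row is due to [1]. In the last column, membership holds for every formula and hardness for a suitable one.

| dimension | system and formula as input | fixed formula |
|---|---|---|
| $0$ | PSPACE-complete | in P |
| $1$ | EXPSPACE-complete | in P |
| $2$ | TOWER-complete | EXPSPACE-hard |
| fixed $d\ge3$ | $\mathbf F_{d+1}$-complete | $\mathbf F_d$-hard |
| part of the input | ACKERMANN-complete | |

### 5.1 Upper Bounds

**Theorem 5.1.** *Over finite systems, model checking is in EXPSPACE for* CTL[1-VASS]*, in $\mathbf F_{d+1}$ for* CTL[$d$-VASS] *with fixed $d\ge2$, and in ACKERMANN for* CTL[VASS]*. It is in P for each fixed formula of* CTL[1-VASS].

*Proof.* We evaluate subformulas from the inside out, so we may assume that the arguments of each temporal operator are propositions $x$ and $y$.

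For $\mathtt E(x\,\mathtt U^{\mathcal A}y)$, form the product of $\mathcal A$ with the system, keeping only edges that leave $x$-states. A state $(s,q)$ of the product is final if $s\models y$ and $q\in Q_f$. We have to decide whether this VASS has an accepting run.

By Rackoff's argument [16], in the form of [3, Prop. 1], a $d$-VASS with $n$ states and numbers of absolute value at most $p$ that has an accepting run has one of length at most $(2n^2(p+1)^2)^{(4d)^{d-1}}$. Guessing such a run takes exponential space, and logarithmic space if $\mathcal A$ is fixed.

The formula $\mathtt E(x\,\mathtt R^{\mathcal A}y)$ holds at $s$ iff some safe walk from $s$ ends in an $x$-state, ends in a state without successors, or is infinite. By Thm. 4.1, it therefore holds iff one of the following exists:

- a safe walk from $s$ of length less than $N_K$ that ends in an $x$-state or in a state without successors;
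- a safe walk from $s$ of length $N_K$.

For $d=1$ we guess the walk. We store its current state, its length, and for each $q\in Q$ the largest counter value, if any, with which $\mathcal A$ can be in $q$. By monotonicity, these maxima determine the next ones and suffice to check safety. All numbers are at most $pN_K$, and $\log N_K=7^{|Q|+1}\log p$. The space needed is thus exponential, and logarithmic for fixed $\mathcal A$. The claims follow from Savitch's theorem and NL $\subseteq$ P.

For $d\ge2$ we enumerate all walks and all runs of $\mathcal A$ up to length $N_K$. The time is elementary in the input size and $F_{d+1}(5p)$, and $p$ is at most exponential in the input size. This gives membership in $\mathbf F_{d+1}$. If $d$ is part of the input, we use the larger value $K=F_\omega(5p)$. □

### 5.2 Lower Bounds

Let $\mathcal T_0$ be the system with one state and two loops, labelled $0$ and $1$.

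**Theorem 5.2.** *Deciding whether $\mathcal T_0$ satisfies $\mathtt{EG}^{\mathcal A}\mathtt{ff}$ for a given $d$-VASS $\mathcal A$ is EXPSPACE-hard for $d=1$, $\mathbf F_{d+1}$-hard for every fixed $d\ge2$, and ACKERMANN-hard if $d$ is part of the input. This holds even if every effect is $0$ or $\pm e_j$.*

**Theorem 5.3.** *For every $d\ge2$ there is a $d$-VASS $\mathcal A_d$ such that model checking the fixed formula $\mathtt{EG}^{\mathcal A_d}\mathtt{ff}$ over finite systems is EXPSPACE-hard if $d=2$, and $\mathbf F_d$-hard if $d\ge3$.*

Both proofs treat the subset construction of a VASS as a programming language.

**Programs.** For $X\subseteq\mathbb N^d$ and $v\in\mathbb Z^d$, the *shift* of $X$ by $v$ is

$$X\oplus v=\{u+v\mid u\in X\}\cap\mathbb N^d.$$

Shifting $k$ times by $v$ is the same as shifting once by $kv$.

A *$d$-program* is a finite directed graph with an entry node and an exit node, where the exit has no outgoing edges. It has finitely many *registers*, which hold finite subsets of $\mathbb N^d$ and are initially empty. Each edge carries one of the instructions

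$$X:=X\cup(Y\oplus v),\qquad X:=X\cup\{0\},\qquad X:=\emptyset,\qquad\mathbf{assert}\ X=\emptyset,\qquad\mathbf{tick},$$

where $v$ is $0$ or $\pm e_j$. A *parametric* program may also use $v=\pm n\,e_j$, for a single parameter $n\ge2$.

A *run* starts at the entry and executes the instructions along the edges it follows. It cannot pass a false assertion. The instruction **tick** changes nothing, but we shall count its occurrences. A run is *complete* if it reaches the exit.

Plain jumps are written as $X:=X\cup(X\oplus0)$. With a scratch register we can also write $X:=Y\oplus v$ and $\mathbf{assert}\ Y\oplus v=\emptyset$.

**Lemma 5.4.** *From a non-parametric $d$-program $P$ one can compute in polynomial time an LTS $\mathcal T$ with a state $s$, and $d$-VASS $\mathcal A,\mathcal A'$ with effects $0$ and $\pm e_j$, such that the following are equivalent:*

1. *$P$ has an infinite run;*
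2. *$\mathcal T,s\models\mathtt{EG}^{\mathcal A}\mathtt{ff}$;*
3. *$\mathcal T_0\models\mathtt{EG}^{\mathcal A'}\mathtt{ff}$.*

*Moreover, $\mathcal A$ depends only on $d$ and the set of registers of $P$.*

*Proof.* The actions are all possible instructions over the registers of $P$, together with an action *stop*. Let $\mathcal T$ be the graph of $P$ with a *stop*-loop at each node, and let $s$ be the entry. All paths of $\mathcal T$ are infinite.

The states of $\mathcal A$ are the registers, an initial state $q_0$ and a final state $q_f$. The state $q_0$ has a loop for every action. A register $X$ has a loop for every action except $X:=\emptyset$. These loops have effect $0$. The other transitions are as follows.

| action | from | effect | to |
|---|---|---|---|
| $X:=X\cup(Y\oplus v)$ | $Y$ | $v$ | $X$ |
| $X:=X\cup\{0\}$ | $q_0$ | $0$ | $X$ |
| $\mathbf{assert}\ X=\emptyset$ | $X$ | $0$ | $q_f$ |
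| *stop* | $q_0$ | $0$ | $q_f$ |

By induction on a sequence of instructions, $\mathcal A$ can reach $(X,u)$ on it iff $u$ is in register $X$ afterwards. So $\mathcal A$ accepts exactly the words that end in *stop* or in a false assertion. This proves that (1) and (2) are equivalent.

For (3), give the edges of $\mathcal T$ distinct binary codes of a common logarithmic length. The VASS $\mathcal A'$ is the disjoint union of two parts. The first stores the bits of the current code in its state, and on the last bit takes a transition of $\mathcal A$ for the action of the encoded edge. The second is a finite automaton for the sequences of complete blocks that do not encode a walk from $s$. The infinite words without a prefix in $L(\mathcal A')$ are then the codes of the infinite runs of $P$. □

**Data structures.** Programs can only assert emptiness, so they branch by guessing a case and asserting that it applies. We say that a piece of program *implements* an operation if, under the stated precondition,

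- all its runs are finite,
- at least one run reaches its end, and
- every run that reaches its end has performed the operation.

It may overwrite scratch registers. We need three data structures.

*Finite variables.* A variable over a finite set $D$ has one register for each element of $D$. The register of the current value holds $\{0\}$ and the others are empty. To read the variable, guess its value and assert that all other registers are empty.

*Counters.* In a parametric program, a value $c\in[0,n]$ is stored in two registers, $C=\{ce_1\}$ and $\bar C=\{(n-c)e_1\}$. We have

$$c=0\iff C\oplus(-e_1)=\emptyset,\qquad\quad c>0\iff\bar C\oplus(-ne_1)=\emptyset.$$

The tests $c=n$ and $c<n$ are symmetric. Initialisation to $0$ uses a shift by $ne_1$. Increments and decrements are unit shifts, which we perform only after testing $c<n$ and $c>0$ respectively.

We can also shift a register by $\pm ce_1$. To do so, move the value $c$ to an auxiliary counter one unit at a time, shifting once per unit, and then move it back.

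*A stack.* A parametric program of dimension at least two can keep a stack $\gamma_1\dots\gamma_h$ of height $h\le n$ over a finite alphabet. The height is a counter. For each symbol $\gamma$ there is a register

$$S_\gamma=\{\,ie_1+(h-i)e_2\mid\gamma_i=\gamma\,\}.$$

To push $\gamma$ when $h<n$, shift all these registers by $e_2$, increment $h$, and add $he_1$ to $S_\gamma$. To pop when $h>0$, guess $\gamma$ and assert $S_{\gamma'}\oplus(-he_1)=\emptyset$ for all $\gamma'\ne\gamma$. This succeeds exactly for $\gamma=\gamma_h$. Then shift all these registers by $-e_2$, which deletes the top entry, and decrement $h$.

None of these operations creates a vector with first coordinate greater than $n$, even after a wrong guess.

**Timers.** A parametric program is a *timer for $f$* if the following hold for every $n\ge2$.

- (T1) All runs are finite and some run is complete.
- (T2) Every complete run executes **tick** exactly $f(n)$ times.
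- (T3) In no run does a register contain a vector with first coordinate greater than $n$.

Define

$$f_1(n)=n^2,\qquad f_{d+1}(n)=f_d^{\,n}(2).$$

Thus $f_2(n)=2^{2^n}$. By induction, each $f_d$ is increasing and satisfies $f_d(n)\ge2n$ for $n\ge2$.

**Lemma 5.5.** *For every $d\ge1$ there is a timer $P_d$ for $f_d$ of dimension $d$. It can be computed from $d$ in elementary time.*

*Proof.* The program $P_1$ consists of two nested counter loops around a **tick**.

Suppose that $P=P_d$ is given, and write $f=f_d$. The program $P_{d+1}$ runs a recursive procedure to depth $n$. At each depth $h<n$ it simulates $P$, and obtains the parameter of $P$ from depth $h+1$.

All depths have to share a fixed set of registers. A vector $w\in\mathbb N^d$ belonging to depth $h$ is stored as $(h,w)$. The new first coordinate lets the deepest active call *read* its own vectors, since a shift by $-he_1$ discards those of its callers. The call must also be able to *delete* its own vectors while keeping those of its callers. For this we reuse the first coordinate of $w$, which is bounded by (T3). This is why one new dimension suffices.

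*The procedure.* For every register $Y$ of $P$, and for one further name $W$, there are two *shared* registers, one of each parity. A *task* is either **tick**, or an assignment $X:=X\oplus v$ with $X$ shared and $v\in\{\pm e_2,\dots,\pm e_{d+1}\}$.

There are finitely many tasks $\tau$, and each has its own procedure $\mathrm{Repeat}(\tau)$. A call pushes its return node on the stack, and a return pops it. The program $P_{d+1}$ initialises its counters, runs $\mathrm{Repeat}(\mathbf{tick})$ at stack height $0$, and exits.

Put $T_h=f^{\,n-h}(2)$. We describe the procedures while proving the following claim by downward induction on $h$.

*Claim.* Suppose that $\mathrm{Repeat}(\tau)$ is entered at stack height $h\le n$, that all vectors in shared registers have first coordinate less than $h$, and that $\tau$ does not assign to a register of parity $h\bmod2$. Then it implements $T_h$ executions of $\tau$, with no other change to the shared registers or the stack.

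If $h=n$, the procedure executes $\tau$ twice, as required.

Let $h<n$ and put $T=T_{h+1}\ge2$. From now on, register names refer to the shared registers of parity $h\bmod2$, which we call *own*. Throughout the body, all vectors in shared registers will have first coordinate at most $h$. The *local part* of an own register $Z$ is $\{w\mid(h,w)\in Z\}$. Its other vectors form its *foreign part*. Two kinds of operation are available.

(a) The set $Z\oplus(-he_1)$ consists of the vectors $(0,w)$ with $w$ in the local part of $Z$. Using a scratch register and the counter $h$, we can therefore assert that a local part is empty. We can also add a local part, shifted by $0$ or $\pm e_j$, to the local part of any own register, and we can add the vector $0$ to a local part. These operations change no foreign part and make no call.

(b) Let $v\in\{\pm e_2,\dots,\pm e_{d+1}\}$. A call of $\mathrm{Repeat}(Z:=Z\oplus v)$ satisfies the assumptions of the claim at height $h+1$. By induction it shifts the whole of $Z$ by $Tv$ and preserves all other shared registers.

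Combining (b) with a unit shift, we can *raise* $Z$, that is, shift it by $(T+1)e_2$. In the same way we can *lower* it by $(T+1)e_2$.

The procedure first raises every own register. It then simulates a run of $P$ with parameter $T$. Between simulated instructions it maintains the following invariant.

- The foreign part of every own register is its content on entry, shifted by $(T+1)e_2$.
- For every register $Y$ of $P$, the local part of $Y$ is its content in the simulated run.
- The local part of $W$ is empty.

The invariant holds at the start, because all local parts are empty on entry. The instructions of $P$ are simulated as follows.

1. Assertions, $Y:=Y\cup\{0\}$, and $Y:=Y\cup(Y'\oplus v)$ for $v\in\{0,\pm e_j\}$ are covered by (a).

2. For $Y:=\emptyset$ we *clear* $Y$ by lowering and then raising it. By (T3) for $P$, its vectors $(h,w)$ have second coordinate at most $T$, so they disappear. Its foreign vectors have second coordinate at least $T+1$, so they are restored.

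3. For $Y:=Y\cup(Y'\oplus Te_j)$, add the local part of $Y'$ to that of $W$, and shift $W$ by $Te_{j+1}$. Add the local part of $W$ to that of $Y$. Then shift $W$ by $-Te_{j+1}$ and clear it.

4. For $Y:=Y\cup(Y'\oplus(-Te_j))$, first shift $W$ by $Te_{j+1}$. Add the local part of $Y'$ to that of $W$, and shift $W$ by $-Te_{j+1}$. Then add the local part of $W$ to that of $Y$, and clear $W$.

5. For **tick**, execute $\tau$. This affects no own register and no first coordinate.

In cases 3 and 4 the foreign part of $W$ moves up before it moves down, so none of it is lost. When $W$ is cleared, its local part is the former content of $Y'$ in case 3, and that content shifted by $-Te_j$ in case 4. The argument of case 2 therefore applies. No scratch value has to survive a call.

When the simulated run reaches the exit of $P$, the procedure lowers every own register and returns. By (T3) and the invariant, this deletes the local parts and restores the contents on entry.

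Each simulated instruction takes finitely many steps. So by (T1) for $P$, all runs of the procedure are finite and at least one returns. By (T2), each returning run has executed $\tau$ exactly $f(T)=T_h$ times. By (b), the registers of the other parity have not changed otherwise. This proves the claim.

For $h=0$ the claim gives (T1) and (T2) for $P_{d+1}$, since $T_0=f_{d+1}(n)$. The counters and the stack respect (T3). Vectors enter shared registers only with first coordinate $h\le n$, and the scratch copies in (a) obey the same bound. So (T3) holds as well.

Finally, $P_{d+1}$ is computed in time polynomial in $d$ and the size of $P_d$. The whole construction is therefore elementary in $d$. □

Chaining timers gains one more level without a further dimension, because here the number of registers may grow.

**Lemma 5.6.** *Let $R$ be a parametric $d$-program and $m\ge2$. In time polynomial in $|R|+|P_d|+m$ one can compute non-parametric $d$-programs $R'$ and $R''$ with the following properties.*

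1. *$R'$ has an infinite run iff $R$ has one with parameter $f_{d+1}(m)$.*
2. *$R''$ has an infinite run iff $R$ has one with parameter $f_d(m)$. The registers of $R''$ depend only on $d$ and the registers of $R$.*

*Proof.* 1. Take copies $R_1,\dots,R_m$ of $P_d$, and let $R_{m+1}=R$, all with disjoint registers. We arrange that $R_i$ runs with parameter $n_i=f_d^{\,i-1}(2)$. In $R_1$, each parametric shift becomes two unit shifts.

For $1\le i\le m$, introduce a register $Z_i$ and a finite variable $V_i$ ranging over the edges of $R_{i+1}$. Consider an edge of $R_{i+1}$ labelled $X:=X\cup(Y\oplus nv)$ with $v=\pm e_j$. Replace it by code that sets $Z_i:=Y$, stores the edge in $V_i$, empties the registers of $R_i$, and jumps to the entry of $R_i$.

Each **tick** of $R_i$ now reads $V_i$ and shifts $Z_i$ by the corresponding $v$. The exit of $R_i$ reads $V_i$, adds $Z_i$ to the corresponding $X$, and jumps to the target of the stored edge.

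By (T1), (T2) and induction on $i$, this implements the instruction with parameter $f_d(n_i)=n_{i+1}$. The program $R'$ starts at the entry of $R_{m+1}$, whose parameter is $f_d^{\,m}(2)=f_{d+1}(m)$.

2. Replace each parametric shift in $P_d$ by $m$ unit shifts. For each parametric instruction $X:=X\cup(Y\oplus nv)$ of $R$, insert a separate copy of the resulting graph, in which **tick** shifts a register $Z$ by $v$. Before the copy, set $Z:=Y$ and empty the registers of $P_d$. After it, add $Z$ to $X$. All copies use the same registers. Correctness again follows from (T1) and (T2). □

**Lemma 5.7.** *Consider the problem of deciding whether a deterministic three-counter machine, started with zero counters, halts within $f_k(m)$ steps, where $m\ge2$ is given in unary. It is EXPSPACE-hard for $k=2$, $\mathbf F_k$-hard for fixed $k\ge3$, and ACKERMANN-hard if $k\ge2$ is part of the input.*

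*Proof.* We first show that $f_k(2n+2)\ge2F_k(n)+2$ for all $k\ge1$ and $n\ge0$. For $k=1$ this reads $(2n+2)^2\ge4n+4$. For the step, note that $f_k^{\,n+1}(2)\ge2^{n+2}\ge2n+2$. Applying the induction hypothesis $n+1$ times gives

$$f_{k+1}(2n+2)\ge f_k^{\,n+1}(2n+2)\ge2F_k^{\,n+1}(n)+2=2F_{k+1}(n)+2.$$

Now fix a deterministic Turing machine. From an input word one can compute in polynomial time a three-counter machine that halts iff the word is accepted. If the Turing machine accepts in space $s$, with $s$ at least the input length, the counter machine halts within $2^{O(s)}$ steps. This is the standard simulation [6], which stores the two halves of the tape as numbers.

If $s$ is exponential, the number of steps is at most $f_2(m)$ for a polynomial $m$. If $s=F_k(r(n))$ with $k\ge3$ and $r\in\mathscr F_{<k}$, it is at most $F_k(r'(n))\le f_k(2r'(n)+2)$ for some $r'\in\mathscr F_{<k}$. If $s=F_\omega(r(n))$ with $r\in\mathscr F_{<\omega}$, it is at most $F_\omega(r'(n))$ for some $r'\in\mathscr F_{<\omega}$, and we take $k=r'(n)+2$ and $m=2r'(n)+2$. □

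*Proof (of Thms. 5.2 and 5.3).* Given a three-counter machine $M$, let $R_M$ be the following parametric $d$-program. It simulates $M$ with three counters and counts the simulated steps in a fourth. It stops if step $n+1$ would be needed, and it enters an infinite loop if $M$ halts. No counter of $M$ exceeds $n$ during the first $n$ steps. Hence $R_M$ has an infinite run iff $M$ halts within $n$ steps. Its registers do not depend on $M$.

Lemmas 5.6(1) and 5.4 reduce halting within $f_{d+1}(m)$ steps to the question whether $\mathcal T_0\models\mathtt{EG}^{\mathcal A'}\mathtt{ff}$ for a $d$-VASS $\mathcal A'$. The reduction is polynomial for fixed $d$, and elementary in general by Lemma 5.5. Thm. 5.2 follows from Lemma 5.7 with $k=d+1$.

Lemmas 5.6(2) and 5.4 reduce halting within $f_d(m)$ steps to the question whether $\mathcal T,s\models\mathtt{EG}^{\mathcal A}\mathtt{ff}$, where $\mathcal A$ depends only on $d$. Thm. 5.3 follows from Lemma 5.7 with $k=d$. □

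*Remark.* Acceptance by final state is essential for decidability, as it is for universality [10]. Suppose that $d=1$ and that acceptance also requires the counter to be zero. In the automaton $\mathcal A$ of Lemma 5.4, give $q_f$ a decrementing loop for every action. On an infinite word, every run that enters $q_f$ then accepts eventually. A transition from $X$ to a second final state without successors provides the new instruction $\mathbf{assert}\ 0\notin X$. A singleton register is now an unbounded counter that can be tested both for zero and for non-zero. So $\mathtt{EG}^{\mathcal A}\mathtt{ff}$ can express that a counter machine never halts.

## 6 Conclusion and Further Work

We have determined the complexity of model checking Extended CTL over finite systems for nondeterministic VASS guards in every dimension. With one counter the problem is EXPSPACE-complete, and polynomial for each fixed formula, although universality of the guards is not primitive recursive. A second counter makes it non-elementary and rules out polynomial time even for some fixed formula. Each further counter adds one level of the fast-growing hierarchy.

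Our upper bounds use the absence of silent transitions, which ensures in Lemma 4.2 that norms change slowly along a walk. We do not know whether the same bounds hold when silent transitions are allowed. Another question concerns the pushdown systems studied in [1]. The loop in Lemma 4.3 needs a repeated state of the system, so these require a different argument.
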